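\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{\varepsilon}}

\title{Sharp conditions on the number of reweighting passes, the penalty and the sieve for the selection of functional predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In scalar-on-function regression, the SOFIA method of Fathi, Cremona and Severino selects predictors by solving a lasso problem twice, the second time with weights taken from the first solution. One operator $K$ defines both the penalty and the sieve. We ask how many passes are needed when the model is only assumed to be identifiable. No fixed number is enough, even for two almost independent Gaussian predictors. At penalty level $\lambda$, the number that is necessary and sufficient is asymptotic to $\log(1/\lambda)/(2\log\log(1/\lambda))$. More precisely, we characterize the penalty levels, sieve dimensions and numbers of passes that give consistent selection in every identifiable model, by three conditions that involve only the spectrum of $K$. No restricted eigenvalue, irrepresentable or source condition is used, and the sufficiency extends to exponentially many predictors. Under a source condition of order $s<1/2$, we show that $T$ passes suffice if and only if $s\ge 1/(4T-2)$. The threshold for the usual two passes is therefore $1/6$.
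\end{abstract}

\section{Introduction}\label{sec:intro}

When many curves are recorded on each subject, one usually wants to know which of them affect a given outcome. A standard setting for this problem is the scalar-on-function model
\begin{equation}\label{model}
Y_i=\sum_{j=1}^p\langle\beta_j^*,X_{ij}\rangle_{\HH}+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with predictors in a separable Hilbert space $\HH$. The aim is to recover the active set $\A=\{j:\beta_j^*\neq0\}$.

The SOFIA method of \citet{fathi} starts from a trace-class operator $K$ on $\HH$. This operator defines a space $\KK\subset\HH$ of regular coefficients, and its first $m$ eigenfunctions span a sieve $\KK^{(m)}$. The estimator is the case $T=2$ of the recursion
\begin{equation}\label{passes}
\hat\bb^{[t]}\in\operatorname*{argmin}_{\bb\in\KK^{(m)p}}
\Bigg\{\frac1{2n}\sum_{i=1}^n\Big(Y_i-\sum_{j=1}^p\langle\beta_j,X_{ij}\rangle_\HH\Big)^2
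+\lambda\sum_{j=1}^p\frac{\|\beta_j\|_\KK}{b_{j,t-1}}\Bigg\},\qquad t=1,\dots,T,
\end{equation}
where $b_{j,0}=1$ and $b_{j,t}=\|\hat\beta_j^{[t]}\|_\KK$. We call each minimization a \emph{pass}.

Stopping after two passes is a practice inherited from finite-dimensional regression. There, identifiability means that the covariance matrix is invertible. A pilot estimator then converges at a known rate, and one reweighting gives consistent selection \citep{zou}. A functional covariance operator can be injective, but it has no bounded inverse, and a pilot estimator can converge arbitrarily slowly. This raises the question that we study. Can further passes make up for the missing rate, and if so, how many are needed?

\subsection{Related works}

Existing selection guarantees for Hilbert-norm penalties rest on quantitative assumptions on the design. \citet{fathi} use a restricted eigenvalue (RE) condition on the sieve, a minimum signal condition tied to it, and an irrepresentable condition. They also list the choice of $m$ as an open problem. Their RE condition is adapted from \citet{roche}, who shows that the usual one cannot hold in infinite dimension. \citet{guo} prove selection consistency of a functional elastic net for Gaussian designs, under a functional irrepresentable condition and a bound on the dependence among the active predictors. \citet{wu} extend that estimator to generalized linear models. They also give an information criterion that is consistent under conditions on the covariance, the signal strength and the list of candidate models. These selection results allow the number of active predictors to grow.

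The closest earlier result is due to \citet{bach}, who treats the same penalty in multiple kernel learning. His two-step adaptive method, which has a ridge pilot, needs no irrepresentable condition. It requires an invertible joint correlation operator and a range, or source, condition of order $1/2$. Invertibility is also assumed by \citet{suzuki}. In additive models, \citet{huang} obtain selection consistency from a pilot that converges at a given rate.

Repeated reweighting is not new. With the weights in \eqref{passes}, it is the majorization--minimization scheme for a logarithmic penalty \citep{candes,buhlmann}. For the capped $\ell_1$ penalty, \citet{zhang} shows under a sparse eigenvalue condition that a number of stages logarithmic in $|\A|$ recovers the support. \citet{wang} show, in finite dimension, that the support of reweighted iterates eventually stops changing. We know of no earlier result that determines the number of passes needed in an ill-posed model.

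We borrow three ideas from the theory of inverse problems. These are approximate source conditions \citep{hofmann}, error bounds in Bregman distance \citep{burger}, and arbitrarily slow convergence \citep{schock}.

\subsection{Our contributions}

Our main result, Theorem~\ref{thm:main}, gives necessary and sufficient conditions on $(\lambda,m,T)$ for \eqref{passes} to be selection consistent in every identifiable model with finite second moments. The condition on $T$ is that $(CT)^T\ge\lambda^{-1/2}$ for some constant $C$. The condition on $m$ is that the first discarded eigenvalue of $K$ be $O(\lambda)$, which settles the choice of $m$ for this criterion. If any of the conditions is violated, the method fails for a generic pair of Gaussian predictors, even among pairs with arbitrarily small correlation.

The sufficiency rests on a finite-sample result, Theorem~\ref{thm:det}. Each pass shrinks the null coefficients by a small factor, which by itself would give a bound of order $\log(1/\lambda)$ on the number of passes. We show that the \emph{sum} of these factors over all passes is small. The null coefficients therefore decay factorially, and a matching construction shows that this is the true worst-case behavior.

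Theorem~\ref{thm:source} determines what a fixed number of passes can achieve. For two passes, it lowers the source exponent $1/2$ of \citet{bach} to $1/6$, removes the invertibility assumption, and shows that $1/6$ is sharp. Theorem~\ref{thm:high} covers any number of predictors with $\log p=o(n)$. All proofs are in Section~\ref{sec:proofs}.

\section{Mathematical framework}\label{sec:frame}

Let $\HH$ be infinite-dimensional and let $K=\sum_{l\ge1}\theta_l\,v_l\otimes v_l$, where $(v_l)$ is an orthonormal basis of $\HH$ and $\theta_1\ge\theta_2\ge\dots>0$ is summable. The space $\KK$ is the Hilbert space with orthonormal basis $\phi_l=\theta_l^{1/2}v_l$. Norms and inner products without a subscript are those of $\KK$ or $\KK^p$, and $\|\bb\|_1=\sum_j\|\beta_j\|$. The superscripts $(d)$ and $(d)\!\perp$ refer to the span of $v_1,\dots,v_d$ and to its orthogonal complement, or to the projections onto them. For $h\in\KK$, $x\in\HH$ and $d\ge0$,
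\begin{equation}\label{norms}
\langle h,x\rangle_\HH=\langle h,Kx\rangle,\qquad
\|Kx\|^2\le\theta_1\|x\|_\HH^2,\qquad
\|h^{(d)\perp}\|_\HH^2\le\theta_{d+1}\|h^{(d)\perp}\|^2 .
\end{equation}
We write $\bX\bb\in\mathbb R^n$ for the vector with entries $\sum_j\langle\beta_j,X_{ij}\rangle_\HH$. On $\mathbb R^n$ we use $\langle y,z\rangle_n=n^{-1}\sum_iy_iz_i$ and the associated norm $\|\cdot\|_n$.

\subsection{Model}

\begin{assumption}\label{as:model}
The observations are independent copies of a pair $(X,Y)$ that follows \eqref{model}, with $\bb^*\in\KK^p$, $p_0=|\A|\ge1$ and $E\|X_j\|_\HH^2<\infty$ for all $j$. The error is independent of $X$, with mean zero and variance $\sigma^2<\infty$. The model is identifiable: if $\bb\in\KK^p$ and $\sum_j\langle\beta_j,X_j\rangle_\HH=0$ almost surely, then $\bb=0$.
\end{assumption}

Except in Theorem~\ref{thm:high}, where $p$ grows, the law of $(X,Y)$ does not depend on $n$. Let $\Gamma$ be the positive operator on $\KK^p$ with $\langle\bb,\Gamma\bb\rangle=E(\sum_j\langle\beta_j,X_j\rangle_\HH)^2$. Identifiability says only that $\Gamma$ is injective.

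We say that the \emph{source condition of order $s$} holds if, for each $j\in\A$, the vector $(0,\dots,0,\beta_j^*,0,\dots,0)$ lies in the range of $\Gamma^s$. This condition is used only in Theorem~\ref{thm:source}. The assumptions of \citet{bach} imply it for all $s\le1/2$, because an invertible correlation operator makes $\Gamma$ dominate a multiple of its block diagonal.

\subsection{Finite-dimensional approximation and reweighting}

We allow $m=\infty$ in \eqref{passes}, with $\theta_\infty=0$. A predictor with $b_{j,t-1}=0$ is held at zero in all later passes. Minimizers exist but need not be unique, and we call any sequence of minimizers a \emph{run}. Let $\hat\A^{[t]}=\{j:b_{j,t}>0\}$. The method is \emph{selection consistent} if, with probability tending to one, every run has $\hat\A^{[T]}=\A$.

Our negative results concern a small class of models. Fix $\varrho\in(0,1]$ and $\sigma>0$. Let $\mathcal M$ consist of the models with $p=2$, $\A=\{1\}$, errors $\mathcal N(0,\sigma^2)$, and centered, jointly Gaussian predictors such that $E\|X_1\|_\HH^2=E\|X_2\|_\HH^2=1$ and
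\[
|\operatorname{corr}(\langle f,X_1\rangle_\HH,\langle h,X_2\rangle_\HH)|\le\varrho
\]
for all $f,h\in\HH$ for which the correlation is defined. We metrize $\mathcal M$ by the trace norm for the covariance of $X$ and the $\KK$-norm for $\beta_1^*$. It is a Baire space. The method \emph{fails generically} if $\mathcal M$ has a dense $G_\delta$ subset of identifiable models for which
\begin{equation}\label{fail}
\limsup_{n\to\infty}P\big(\text{every run has }\hat\A^{[T]}=\{1,2\}\big)=1 .
\end{equation}

\subsection{A substitute for the RE condition}

Let $\bar\bb=\bb^{*(m)}$. Suppose that $1/B\le\|\bar\beta_j\|\le B$ for $j\in\A$, and put $\bar u_j=\bar\beta_j/\|\bar\beta_j\|$. Define the norm
\[
N(\bD)=\|\bD\|_1+\lambda^{-1/2}\|\bX\bD\|_n .
\]
Let $\tau$ be the smallest number such that, for all $\bD\in\KK^{(m)p}$,
\begin{align}
\sum_{j\in\A}|\langle\bar u_j,\Delta_j\rangle|&\le\tau N(\bD),\label{design}\\
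\lambda^{-1}|\langle\bY-\bX\bar\bb,\bX\bD\rangle_n|&\le\tau N(\bD).\label{noise}
\end{align}
An RE condition controls all directions of $\bD$ in a cone. Inequality \eqref{design} controls only one direction for each active predictor, and we will see that identifiability is enough for this. The remaining directions are controlled by the curvature of the Hilbert norm in the penalty.

\subsection{Asymptotic assumptions}

\begin{assumption}\label{as:tuning}
The sequences $\lambda=\lambda_n$, $m=m_n$ and $T=T_n$ are deterministic, with $\lambda_n\to0$, $n\lambda_n/\log^2n\to\infty$ and $m_n\to\infty$. Moreover, $\liminf_l l^2\theta_l^{1/l}>0$.
\end{assumption}

The last requirement is used only to prove that many passes are necessary. On a bounded interval, it holds for the Mat\'ern kernels, for which $\theta_l\asymp l^{-(2\nu+1)}$, and for the Gaussian kernel, for which $\log\theta_l\sim-l\log l$ \citep{widom1,widom2}.

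\section{Theoretical results}\label{sec:results}

We start with a deterministic result, which applies to any design and any $n$, $p$ and $p_0$. Put $\kappa^2=\theta_1\max_jn^{-1}\sum_i\|X_{ij}\|_\HH^2$.

\begin{theorem}[\textbf{Factorial decay of the null coefficients}]\label{thm:det}
There are $c,M>0$, depending only on $B$, with the following property. Suppose that $p_0\tau\le c$, and let $\delta=Mp_0\tau^2$. Then, for every run and every $t\ge1$:

(i) $N(\hat\bb^{[t]}-\bar\bb)\le Mp_0\tau$, and $1/(2B)\le b_{j,t}\le2B$ for $j\in\A$;

(ii) $\sum_{j\notin\A}b_{j,t}\le(\delta/t)^t$;

(iii) $\hat\A^{[t]}=\A$ whenever
\begin{equation}\label{kill}
\sqrt\delta\,\Big(\frac{\delta}{t-1}\Big)^{t-1}\big(1+\kappa\lambda^{-1/2}\big)<1,
\end{equation}
where the middle factor is read as $1$ for $t=1$.
\end{theorem}

The proof is given in Sections~\ref{sec:one} and~\ref{sec:det}. In an identifiable model with suitable $\lambda$ and $m$, the quantity $\delta$ tends to zero, but at no guaranteed rate. It is the factor $(t-1)^{t-1}$ in \eqref{kill} that must overcome $\lambda^{-1/2}$. This leads to our main result.

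\begin{theorem}[\textbf{Sharp tuning conditions}]\label{thm:main}
Let Assumption~\ref{as:tuning} hold. The method \eqref{passes} is selection consistent in every model satisfying Assumption~\ref{as:model} if and only if the following three conditions hold:

(a) $\theta_{m_n+1}=O(\lambda_n)$;

(b) $\theta_{\lceil\alpha n\lambda_n\rceil}=O(n\lambda_n^2)$ for every $\alpha>0$;

(c) $(C_0T_n)^{T_n}\ge\lambda_n^{-1/2}$ for some constant $C_0>0$ and all large $n$.

\noindent Under these conditions, every such model also satisfies
\begin{equation}\label{rates}
\|\hat\bb^{[T]}-\bb^*\|_1=o_P(1),\qquad\|\bX(\hat\bb^{[T]}-\bb^*)\|_n^2=o_P(\lambda_n).
\end{equation}
If (a) or (c) is violated, the method fails generically for all $\varrho$ and $\sigma$. If (b) is violated, it fails generically for all $\varrho$ and all sufficiently large $\sigma$.
\end{theorem}

Each condition excludes a different way for a null predictor to survive. Without (a), it stands in for the part of an active predictor that the sieve discards. Without (b), it fits the noise. In both cases, no number of passes removes it. Without (c), it absorbs the shrinkage bias of an active coefficient, and a new direction keeps it in the model each time its weight rises. Sufficiency is proved in Section~\ref{sec:suff} and necessity in Sections~\ref{sec:baire}--\ref{sec:ladder}.

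The theorem also gives an oracle description of the estimate. When $\hat\A^{[T]}=\A$, the optimality conditions of the last pass are those of ridge regression on the active predictors, with penalty $\frac\lambda2\sum_{j\in\A}\|\beta_j\|^2/(b_{j,T-1}b_{j,T})$. Under (a)--(c), the denominators converge in probability to $\|\beta_j^*\|^2$.

For polynomial spectra, direct substitution makes the three conditions explicit.

\begin{corollary}\label{cor:matern}
Let $\theta_l\asymp l^{-a}$ with $a>1$, and let $\lambda_n\asymp n^{-q}$ with $0<q<1$. Then (a) is equivalent to $m_n\gtrsim n^{q/a}$, and (b) is equivalent to $q\le(a+1)/(a+2)$. If $T_n\sim k\log n/\log\log n$, then (c) holds for $k>q/2$ and fails for $k<q/2$.
\end{corollary}

One may want to tune each pass separately. This does not rescue a bounded number of passes, as the proof of Theorem~\ref{thm:main} also shows.

\begin{corollary}\label{cor:fixed}
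Let $K$ be arbitrary, $T$ fixed and $m_n\to\infty$. Suppose that pass $t$ uses its own deterministic level $\lambda_{n,t}$, with $\lambda_{n,t}\to0$ and $n\lambda_{n,t}\to\infty$. Then the method fails generically for all $\varrho$ and $\sigma$.
\end{corollary}

This does not conflict with the oracle property of \citet{fathi}. It shows that a result for two passes needs some quantitative assumption, and that weak correlation between the predictors is not enough. The next theorem says how much is needed on the scale of source conditions.

\begin{theorem}[\textbf{A fixed number of passes}]\label{thm:source}
Let $K$ be arbitrary, and fix $T\ge1$ and $0<s<1/2$. Let $\lambda_n$ and $m_n$ be deterministic, with $\lambda_n\to0$, $n\lambda_n^{2+2s}\to\infty$ and $\theta_{m_n+1}=O(\lambda_n^{1+2s})$. Consider the models that satisfy Assumption~\ref{as:model}, the source condition of order $s$, and $E\|X_j\|_\HH^4<\infty$ for all $j$. The method is selection consistent in all of them if and only if
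\[
s\ge\frac1{4T-2}.
\]
\end{theorem}

The choice $\lambda_n=n^{-1/3}$, $m_n=n$ meets these tuning requirements for every $s<1/2$ and every $K$. The thresholds for two, three and four passes are $1/6$, $1/10$ and $1/14$.

Finally, we let the number of predictors grow. Consider one infinite sequence $X=(X_j)_{j\ge1}$ with a finite active set, and suppose that the first $p_n\to\infty$ predictors are observed.

\begin{theorem}[\textbf{Exponentially many predictors}]\label{thm:high}
Let Assumption~\ref{as:model} hold for the infinite sequence, with identifiability required over all $\bb$ with $\|\bb\|_1<\infty$. Suppose that $\varepsilon$ and the norms $\|X_j\|_\HH$ are uniformly sub-Gaussian, and that $\|E(UX_j)\|_\HH\to0$ as $j\to\infty$ for every bounded random variable $U$. If $\lambda_n\to0$, $\log p_n=o(n\lambda_n^2)$, and (a) and (c) hold, then the method is selection consistent and satisfies \eqref{rates}.
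\end{theorem}

The condition on $E(UX_j)$ places no restriction on any finite group of predictors. It holds, for example, if the joint second-moment operator is bounded on $\ell_2(\HH)$, since then $\sum_j\|E(UX_j)\|_\HH^2<\infty$. A suitable $\lambda_n$ exists whenever $\log p_n=o(n)$.

\section{Implementation}\label{sec:impl}

Conditions (a)--(c) can be checked before any data are seen. Given $\lambda$, one can keep the eigenfunctions with $\theta_l>\lambda$ and use the smallest $T$ with $T^{2T}\ge1/\lambda$. In particular, the sieve should be matched to the penalty level, and not to a fixed share of the trace of $K$. For fixed $p$, the choice
\[
\lambda_n=n^{-1/2},\qquad m_n=\lceil\sqrt n\,\rceil,\qquad T_n=\min\{T:T^{4T}\ge n\}
\]
satisfies all three conditions for every $K$, because $\theta_l\le\operatorname{tr}(K)/l$. It prescribes at most four passes for $n\le4^{16}$, although the sample size at which selection becomes reliable depends on the model. Each pass involves only the predictors kept by the previous one.

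Our results concern exact minimizers of \eqref{passes}. The coordinate descent algorithm of \citet{fathi} replaces the diagonal blocks of the empirical covariance by the identity, and we do not analyze that modification.

\section{Conclusions and future work}\label{sec:concl}

We have characterized the tunings for which the reweighted functional lasso selects the active predictors in every identifiable model. With a polynomially decreasing penalty level, the two passes of the finite-dimensional theory must be replaced by a number of order $\log n/\log\log n$. Two passes remain sufficient exactly down to the source exponent $1/6$.

Our asymptotic statements are pointwise in the model and keep the active set fixed. Theorem~\ref{thm:det} allows $p_0$ to grow, but a quantitative bound on $\tau$ is then needed. The lower bounds concern deterministic tuning and the reciprocal weights in \eqref{passes}. It remains open how many passes are needed when each penalty level is chosen by cross-validation.

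\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplementary material: proofs}\label{sec:proofs}

Put $R(\bb)=\|\bY-\bX\bb\|_n^2/(2\lambda)$. Pass $t$ minimizes $R(\bb)+\sum_jw_j\|\beta_j\|$ over $\KK^{(m)p}$, with $w_j=1/b_{j,t-1}$. The constant $C$ may change from line to line. In Sections~\ref{sec:one} and~\ref{sec:det}, it depends only on $B$.

\subsection{Analysis of one pass}\label{sec:one}

For a unit vector $u$ and $y\in\KK$, let $\psi(u,y)=\|y\|-\langle u,y\rangle\ge0$. The component of $y$ orthogonal to $u$ has squared norm at most $2\|y\|\psi(u,y)$. Hence, for every real $b$,
\begin{equation}\label{curv}
\|y-bu\|\le|\langle u,y-bu\rangle|+\sqrt{2\|y\|\psi(u,y)} .
\end{equation}
Call the weights \emph{admissible} if $1/(2B)\le w_j\le2B$ for $j\in\A$ and $1\le w_j\le\infty$ for $j\notin\A$. We use the convention $\infty\cdot0=0$.

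\begin{lemma}\label{lem:one}
There is $c=c(B)>0$ such that the following holds when $p_0\tau\le c$. Let $\hat\bb$ be a minimizer for admissible weights, let $\bD=\hat\bb-\bar\bb$, and put
\[
Q=\frac{\|\bX\bD\|_n^2}{2\lambda}+\sum_{j\notin\A}w_j\|\hat\beta_j\|+\frac1{2B}\sum_{j\in\A}\psi(\bar u_j,\hat\beta_j).
\]
Then $N(\bD)\le Cp_0\tau$ and $Q\le Cp_0\tau^2$, and the weights $1/\|\hat\beta_j\|$ are again admissible.
\end{lemma}

\begin{proof}
Write $N=N(\bD)$. We have
\begin{equation}\label{ident}
\begin{aligned}
R(\hat\bb)-R(\bar\bb)&=\frac{\|\bX\bD\|_n^2}{2\lambda}-\frac{\langle\bY-\bX\bar\bb,\bX\bD\rangle_n}{\lambda},\\
\|\hat\beta_j\|-\|\bar\beta_j\|&=\psi(\bar u_j,\hat\beta_j)+\langle\bar u_j,\Delta_j\rangle\qquad(j\in\A).
\end{aligned}
\end{equation}
Comparing the objective at $\hat\bb$ and at $\bar\bb$, and using \eqref{design} and \eqref{noise}, gives $Q\le(1+2B)\tau N$. Next we sum \eqref{curv} over $\A$, and use the Cauchy--Schwarz inequality and $\sum_{j\in\A}\|\hat\beta_j\|\le p_0B+N$. This gives
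\[
N\le\sqrt{2Q}+Q+\tau N+\sqrt{4B(p_0B+N)Q}\le C\sqrt{p_0\tau N}+C\sqrt\tau\,N .
\]
For small $c$, the last term is at most $N/2$. Thus $N\le Cp_0\tau$, and the bound on $Q$ follows. After decreasing $c$, we have $N\le1/(2B)$, which makes the new weights admissible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:det}

The initial weights are admissible, so Lemma~\ref{lem:one} applies to every pass. This proves (i).

\emph{Proof of (ii).} Put $\delta_0=p_0\tau^2$, so that $\tau\le\sqrt{\delta_0}$ and $p_0\delta_0\le c^2$. Let $u_{j,t}=\hat\beta_j^{[t]}/b_{j,t}$ when $b_{j,t}>0$, and define
\[
\rho_t=\sum_{j\notin\A}\frac{b_{j,t}}{b_{j,t-1}}\quad(\text{with }0/0=0),\qquad
G_t=R(\hat\bb^{[t]})+\sum_{j\in\A}\log b_{j,t}.
\]
The lemma gives $\rho_t\le C\delta_0\le1/2$ for small $c$. Therefore
\begin{equation}\label{product}
\sum_{j\notin\A}b_{j,t}\le\rho_1\cdots\rho_t\le2^{-t}.
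\end{equation}
By the arithmetic--geometric mean inequality, it suffices to prove that $\sum_t\rho_t\le C\delta_0$.

The lemma, together with \eqref{ident}, \eqref{design} and \eqref{noise}, shows that for all $t,t'\ge1$,
\begin{equation}\label{small}
\sum_{j\in\A}\big|b_{j,t}-\|\bar\beta_j\|\big|\le C\delta_0,\qquad
|G_t-G_{t'}|\le C\delta_0,\qquad
\max_{j\in\A}\|u_{j,t}-\bar u_j\|\le C\sqrt{\delta_0}.
\end{equation}
For the last bound we used $\|u_{j,t}-\bar u_j\|^2=2\psi(\bar u_j,\hat\beta_j^{[t]})/b_{j,t}$.

Let $\bH_t=\hat\bb^{[t+1]}-\hat\bb^{[t]}$, with blocks $H_{j,t}$, and let $h_{j,t}=b_{j,t+1}-b_{j,t}$. Put
\[
D_t=\frac{\|\bX\bH_t\|_n^2}{2\lambda}+\frac1{2B}\sum_{j\in\A}\psi(u_{j,t},\hat\beta_j^{[t+1]}),\qquad
S_t=\sum_{j\in\A}h_{j,t}^2 .
\]
The vector $\bH_t$ is supported on $\hat\A^{[t]}$. On that set, the optimality conditions of pass $t$ read $\nabla_jR(\hat\bb^{[t]})=-u_{j,t}/b_{j,t-1}$, with the gradient taken in $\KK^{(m)}$. Expanding the quadratic function $R$ gives the identity
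\begin{equation}\label{energy}
R(\hat\bb^{[t+1]})-R(\hat\bb^{[t]})=\frac{\|\bX\bH_t\|_n^2}{2\lambda}
+\sum_{j\in\hat\A^{[t]}}\frac{\psi(u_{j,t},\hat\beta_j^{[t+1]})-h_{j,t}}{b_{j,t-1}} .
\end{equation}
For $j\notin\A$ we have $-h_{j,t}\ge b_{j,t}/2$, since $\rho_{t+1}\le1/2$. For $j\in\A$ and $t\ge2$, part (i) and the mean value theorem give
\[
\frac{h_{j,t}}{b_{j,t-1}}\le\log b_{j,t+1}-\log b_{j,t}+C(h_{j,t}^2+h_{j,t-1}^2).
\]
Inserting both facts in \eqref{energy}, we obtain
\begin{equation}\label{step}
D_t+\rho_t/2\le G_{t+1}-G_t+C(S_t+S_{t-1}),\qquad t\ge2 .
\end{equation}

It remains to bound $S_t$. Suppose that $\|u_j-\bar u_j\|\le C\sqrt{\delta_0}$ for all $j\in\A$. Then \eqref{design} gives
\begin{equation}\label{radial}
\sum_{j\in\A}|\langle u_j,H_{j,t}\rangle|\le C\sqrt{\delta_0}\,N(\bH_t).
\end{equation}
We first take $u_j=u_{j,t}$. By \eqref{curv} and \eqref{product},
\[
N(\bH_t)\le\sqrt{2D_t}+2^{1-t}+C\sqrt{\delta_0}\,N(\bH_t)+C\sqrt{p_0D_t},
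\]
so $N(\bH_t)^2\le C(p_0D_t+4^{-t})$ for small $c$. We then take $u_j=(\hat\beta_j^{[t]}+\hat\beta_j^{[t+1]})/(b_{j,t}+b_{j,t+1})$. This is a convex combination of $u_{j,t}$ and $u_{j,t+1}$, and it satisfies $\langle u_j,H_{j,t}\rangle=h_{j,t}$. Hence \eqref{radial} yields
\[
S_t\le C\delta_0(p_0D_t+4^{-t})\le Cc^2D_t+C\delta_04^{-t}.
\]
Also $S_1\le C\delta_0^2$, by \eqref{small}. Summing \eqref{step} over $2\le t\le t'$ now gives
\[
\sum_{t=2}^{t'}(D_t+\rho_t/2)\le C\delta_0+Cc^2\sum_{t=2}^{t'}D_t .
\]
For small $c$, the last sum is absorbed on the left. Thus $\sum_{t\ge1}\rho_t\le C\delta_0$, which proves (ii).

\emph{Proof of (iii).} Suppose that $b_{j,t}>0$ for some $j\notin\A$. Let $\boldsymbol e$ have $u_{j,t}$ in position $j$ and zeros elsewhere. The optimality conditions, \eqref{noise} and Lemma~\ref{lem:one} give
\[
\frac1{b_{j,t-1}}=\frac{\langle\bY-\bX\hat\bb^{[t]},\bX\boldsymbol e\rangle_n}{\lambda}
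\le\Big(\tau+\frac{\|\bX(\hat\bb^{[t]}-\bar\bb)\|_n}{\sqrt\lambda}\Big)N(\boldsymbol e)
\le C\sqrt{\delta_0}\,(1+\kappa\lambda^{-1/2}).
\]
For $M$ large enough, this contradicts (ii) and \eqref{kill}. By (i), no active predictor is lost. \qed

\subsection{Sufficiency in Theorems~\ref{thm:main} and~\ref{thm:source}, and proof of Theorem~\ref{thm:high}}\label{sec:suff}

In all three theorems $m\to\infty$. Hence $\bar\bb\to\bb^*$, and $B$ can be fixed for large $n$. Let $\tau_1$ and $\tau_2$ be the smallest constants in \eqref{design} and \eqref{noise}, so that $\tau=\max(\tau_1,\tau_2)$. For $\Delta_j\in\KK^{(m)}$ we have $\langle\bar\beta_j,\Delta_j\rangle=\langle\beta_j^*,\Delta_j\rangle$. By \eqref{norms},
\begin{equation}\label{trunc}
E\|\bX(\bb^*-\bar\bb)\|_n^2\le C\theta_{m+1}\|\bb^*-\bar\bb\|^2=o(\theta_{m+1}),
\end{equation}
where all terms vanish if $m=\infty$.

\begin{proof}[Sufficiency in Theorem~\ref{thm:main}]
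We first show that $\tau_1=o_P(1)$. Consider the subspace of $\KK^p$ formed by the vectors $(KE(UX_k))_{k\le p}$, where $U$ is a bounded function of $X$. If $\bb$ is orthogonal to it, then $E(U\sum_k\langle\beta_k,X_k\rangle_\HH)=0$ for all such $U$, and identifiability gives $\bb=0$. The subspace is therefore dense. Given $j\in\A$ and $\eta>0$, choose $U$ with
\begin{equation}\label{dual}
\sup_k\big\|KE(UX_k)-\mathbf 1_{\{k=j\}}\beta_j^*\big\|\le\eta .
\end{equation}
By the law of large numbers, \eqref{dual} holds for the sample means with $\eta+o_P(1)$ on the right. Let $\boldsymbol U$ be the vector of sample values of $U$. Uniformly in $\bD$,
\[
|\langle\beta_j^*,\Delta_j\rangle|\le|\langle\boldsymbol U,\bX\bD\rangle_n|+(\eta+o_P(1))\|\bD\|_1
\le\big(\|U\|_\infty\sqrt\lambda+\eta+o_P(1)\big)N(\bD).
\]
Since $\lambda\to0$ and $\eta$ is arbitrary, $\tau_1=o_P(1)$.

We turn to $\tau_2$. For an integer $d\ge0$, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\bX\KK^{(d)p}$. Its rank is at most $pd$. Put $V=n^{-1}\sum_i((I-\Pi)\be)_iX_i^{(d)\perp}\in\HH^p$. Then
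\[
\langle\be,\bX\bD\rangle_n=\langle\Pi\be,\bX\bD\rangle_n+\langle V,\bD^{(d)\perp}\rangle_{\HH^p}.
\]
Conditioning on the design shows that $E\|\Pi\be\|_n^2\le\sigma^2pd/n$ and $E\|V\|_{\HH^p}^2\le\sigma^2E\|X^{(d)\perp}\|_{\HH^p}^2/n$. With \eqref{norms} and \eqref{trunc}, we get
\begin{equation}\label{tau2}
E\tau_2^2\le C\frac d{n\lambda}+C\frac{\theta_{d+1}}{n\lambda^2}E\|X^{(d)\perp}\|_{\HH^p}^2+o\Big(\frac{\theta_{m+1}}\lambda\Big).
\end{equation}
Take $d=\lceil\alpha n\lambda\rceil$. Then $d\to\infty$, so $E\|X^{(d)\perp}\|^2_{\HH^p}\to0$. By (a) and (b), $\limsup E\tau_2^2\le C\alpha$. Since $\alpha$ is arbitrary, $\tau_2=o_P(1)$.

Thus $\delta=o_P(1)$, and \eqref{rates} follows from Theorem~\ref{thm:det}(i) and \eqref{trunc}. Condition (c) forces $T\to\infty$. For large $n$, it bounds the left side of \eqref{kill} at $t=T$ by
\[
\sqrt\delta\,(1+\kappa)\,C_0T\,(2C_0\delta)^{T-1}.
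\]
This is $o_P(1)$, because $\kappa=O_P(1)$.
\end{proof}

\begin{proof}[Sufficiency in Theorem~\ref{thm:source}]
Taking $d=0$ in \eqref{tau2} gives $\tau_2=o_P(\lambda^s)$. For $j\in\A$, write $(0,\dots,\beta_j^*,\dots,0)=\Gamma^s\bg$. Then
\[
|\langle\beta_j^*,\Delta_j\rangle|\le\|(\Gamma+\lambda)^{-1/2}\Gamma^s\bg\|\;\|(\Gamma+\lambda)^{1/2}\bD\|.
\]
For each $\mu\ge0$, the ratio $\lambda^{1-2s}\mu^{2s}/(\mu+\lambda)$ is at most one and tends to zero with $\lambda$. By dominated convergence, the first factor is $o(\lambda^{s-1/2})$. By the fourth moment assumption, the empirical version of $\Gamma$ differs from $\Gamma$ by $O_P(n^{-1/2})=o_P(\lambda)$ in Hilbert--Schmidt norm. With probability tending to one, the second factor is therefore at most $\sqrt{2\lambda}\,N(\bD)$ for all $\bD$. Hence $\tau_1=o_P(\lambda^s)$ and $\delta=o_P(\lambda^{2s})$. The left side of \eqref{kill} at $t=T$ is then $o_P(\lambda^{s(2T-1)-1/2})$, which is $o_P(1)$ when $s\ge1/(4T-2)$.
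\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
We use the following consequence of Bernstein's inequality in Hilbert spaces \citep{pinelis} and a union bound. If the Hilbert-valued variables $Z_j$ have uniformly sub-exponential norms and $\log p=o(n)$, then their sample means $\bar Z_j$ satisfy
\begin{equation}\label{bern}
\max_{j\le p}\|\bar Z_j-EZ_j\|=O_P\big(\sqrt{\log p/n}\big).
\end{equation}
With $Z_j=\|X_j\|_\HH^2$, this gives $\kappa=O_P(1)$. With $Z_j=\varepsilon KX_j$, and by \eqref{trunc} and (a), it gives $\tau_2=o_P(1)$.

By assumption, the sequences $(KE(UX_k))_{k\ge1}$ form a subspace of $c_0(\KK)$. The dual of $c_0(\KK)$ is $\ell_1(\KK)$, so identifiability and the Hahn--Banach theorem show that this subspace is dense. Thus \eqref{dual} is still available, and \eqref{bern} with $Z_k=UKX_k$ replaces the law of large numbers. So $\tau_1=o_P(1)$, and we conclude as for Theorem~\ref{thm:main}.
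\end{proof}

\subsection{A category argument}\label{sec:baire}

We will construct unfavorable models that depend on $n$. This section turns them into fixed models.

Let $0\le s<1/2$, with $\Gamma^0=I$. Consider pairs $(\Sigma,\bg)$, where $\Sigma$ is the covariance of a Gaussian design allowed in $\mathcal M$, and $\bg\in\KK^2$ is such that $\Gamma^s\bg$ has the form $(\beta_1^*,0)$. Call a pair \emph{elementary of order $L$} if $\Sigma$ has range $\HH^{(L)2}$ and $0\ne\bg\in\KK^{(L)2}$. Let $\mathcal M_s$ be the closure of the elementary pairs, for the trace norm and the $\KK^2$-norm, with the pairs having $\beta_1^*=0$ removed.

The map $(\Sigma,\bg)\mapsto\Gamma^s\bg$ is continuous. Hence $\mathcal M_s$ is an open subset of a complete metric space, and its members define models in $\mathcal M$ that satisfy the source condition of order $s$. Moreover $\mathcal M_0=\mathcal M$. To see this, truncate a given model, add small independent noise to the retained coordinates, and rescale.

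Fix an elementary pair of order $L$, with predictors $X^0$ and coefficient $\beta_1^0$. For $0<\eta\le1/2$, an \emph{$\eta$-perturbation} is a model with
\[
X_j=(1-E\|W_j\|_\HH^2)^{1/2}X_j^0+W_j\quad(j=1,2),\qquad\beta_1^*=\beta_1^0+\beta_1' .
\]
Here $(W_1,W_2)$ is centered Gaussian, independent of $X^0$, with components in $\HH^{(L)\perp}$. It satisfies the correlation bound $\varrho$ and $E\|W_j\|_\HH^2\le\eta^2$. We also require $\beta_1'\in\KK^{(L)\perp}$ and $\|\Gamma^{-s}(\beta_1',0)\|\le2\eta$. The correlation bound passes to $X$ by the Cauchy--Schwarz inequality. For $s>0$ we use only perturbations that are again elementary, with $\Gamma^{-s}$ taken on the range of $\Gamma$. As $\eta\to0$, the perturbations converge uniformly to the original pair in $\mathcal M_s$.

Let $F_n$ be the set of samples on which every run has $\hat\A^{[T]}=\{1,2\}$.

\begin{lemma}\label{lem:baire}
Suppose that, for every elementary pair and every small $\eta$, there are $\eta$-perturbations, depending on $n$, under which $P(F_n)\to1$ along a subsequence. Then $\mathcal M_s$ has a dense $G_\delta$ subset of identifiable models satisfying \eqref{fail}.
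\end{lemma}

\begin{proof}
We first show that $F_n$ is open. Suppose that samples outside $F_n$ converge to a sample in $F_n$, and choose for each of them a run that drops a predictor. We claim that, along a subsequence, the first $t$ iterates converge weakly, with convergent block norms, to the first $t$ iterates of a run on the limit sample.

Assume this for $t-1$. The limit sample is in $F_n$, so the weights of pass $t$ have finite positive limits. The minimizers of pass $t$ are then bounded, and the objectives converge uniformly on bounded sets. The minimizers thus form a minimizing sequence for the limit objective, and a weak limit point minimizes it. The loss and the two penalty terms are weakly lower semicontinuous, and their sum converges to its value at the limit point. So each of them converges to its value there. This proves the claim. For $t=T$, it contradicts the choice of the runs.

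The law of the sample depends weakly continuously on $(\Sigma,\bg)$, so $P(F_n)$ is lower semicontinuous on $\mathcal M_s$. The sets $\bigcup_{n\ge k}\{P(F_n)>1-1/k\}$ are therefore open. By hypothesis, they are dense.

Let $(e_i)$ enumerate the vectors $(v_l,0)$ and $(0,v_l)$. For each $i$ and $k$, consider the pairs such that $\Sigma h\neq0$ whenever $\|h\|_{\HH^2}\le1$ and $\langle h,e_i\rangle_{\HH^2}\ge1/k$. By weak compactness, $\|\Sigma h\|_{\HH^2}$ then has a positive minimum over these $h$, so this set of pairs is open. It contains all elementary pairs of sufficiently large order. Such pairs are dense, as one sees by perturbing with independent $W_1$, $W_2$ and $\beta_1'=0$. On the intersection over $i$ and $k$, the operator $\Sigma$ is injective. Baire's theorem completes the proof.
\end{proof}

From now on, the elementary pair and $\eta$ are fixed, and constants may depend on them. We put $\gamma=\varrho/2$, and take limits along the relevant subsequence.

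In each construction below, $Y$ and the scores $\langle\phi_l,X_j\rangle_\HH$, $l\le m$, span a space $\mathcal V$ of centered Gaussian variables with $\dim\mathcal V=o(n)$. The sample Gram matrix of an orthonormal basis of $\mathcal V$ differs from the identity by $\omega_n=O_P(\sqrt{\dim\mathcal V/n})$ in operator norm \citep[Theorem~II.13]{davidson}. Equivalently,
\begin{equation}\label{gram}
|\langle Z,Z'\rangle_n-E(ZZ')|\le\omega_n\,(EZ^2\,EZ'^2)^{1/2}\qquad\text{for all }Z,Z'\in\mathcal V,
\end{equation}
where the sample inner product is that of the observed values. Since $X^0$ is nondegenerate on $\HH^{(L)2}$ and independent of $W$, we also have
\begin{equation}\label{base}
\langle\bD,\Gamma\bD\rangle\ge C^{-1}\|\bD^{(L)}\|^2+E\big(\langle\Delta_1,W_1\rangle_\HH+\langle\Delta_2,W_2\rangle_\HH\big)^2 .
\end{equation}

\subsection{Necessity of conditions (a) and (b)}\label{sec:ab}

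In this section $s=0$. Both cases rest on the same criterion.

\begin{lemma}\label{lem:persist}
Suppose that $W_1^{(m)}=0$, and that the nonzero scores $\langle\phi_l,W_2\rangle_\HH$ are independent $\mathcal N(0,\mu)$ variables indexed by $l\in I\subset\{L+1,\dots,m\}$, with $|I|=o(n)$. Let $\bb^\circ=(\beta_1^0,\beta_2^\circ)$, where $\beta_2^\circ\in\operatorname{span}\{\phi_l:l\in I\}$ may be random. Assume that
\[
R(\bb^\circ)-\inf_{\KK^{(m)2}}R=o_P(1),\qquad\|\beta_2^\circ\|=o_P(1),\qquad P(\mu\|\beta_2^\circ\|^2\ge36\lambda)\to1 .
\]
Then, with probability tending to one, every run keeps both predictors in all passes.
\end{lemma}

\begin{proof}
Fix $z>0$, and let $\bb\in\KK^{(m)2}$ satisfy $R(\bb)\le R(\bb^\circ)+z$. The quantity $2\lambda(R(\bb)-\inf R)$ is the squared distance from $\bX\bb$ to the least squares fit. By the triangle inequality, $\|\bX(\bb-\bb^\circ)\|_n^2\le(2z+o_P(1))\lambda$. Let $P_I$ be the projection onto $\operatorname{span}\{\phi_l:l\in I\}$. By \eqref{gram} and \eqref{base}, uniformly over such $\bb$,
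\begin{equation}\label{level}
\|\beta_1^{(L)}-\beta_1^0\|=o_P(1),\qquad\mu\|P_I\beta_2-\beta_2^\circ\|^2\le(2z+o_P(1))\lambda .
\end{equation}
Take $z=4$. With probability tending to one, every point of the set $\mathcal S=\{\bb\in\KK^{(m)2}:R(\bb)\le R(\bb^\circ)+4\}$ satisfies $\|\beta_j\|\ge\|\beta_j^\circ\|/2>0$ for $j=1,2$. On this event, if $\hat\bb^{[t]}\in\mathcal S$, then
\[
R(\hat\bb^{[t+1]})\le R(\bb^\circ)+\sum_{j=1}^2\frac{\|\beta_j^\circ\|}{b_{j,t}}\le R(\bb^\circ)+4 .
\]
So a run never leaves $\mathcal S$.

For the first pass, $R(\hat\bb^{[1]})\le R(\bb^\circ)+\|\bb^\circ\|_1-\|\hat\bb^{[1]}\|_1$. Applying \eqref{level} with $z=\|\beta_1^0\|+1$ gives $\|\hat\bb^{[1]}\|_1\ge\|\bb^\circ\|_1-o_P(1)$. Hence $\hat\bb^{[1]}\in\mathcal S$ with probability tending to one.
\end{proof}

\emph{Suppose that (a) fails.} Then $\theta_{m+1}/\lambda\to\infty$ along a subsequence. Let $\zeta,\zeta'$ be jointly Gaussian standard variables with correlation $\gamma$, and take
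\[
W_1=\eta\zeta v_{m+1},\qquad W_2=\eta\zeta'v_{L+1},\qquad\beta_1'=\eta\phi_{m+1}.
\]
Here $I=\{L+1\}$ and $\mu=\eta^2\theta_{L+1}$. Put $\beta_2^\circ=\gamma\eta^2(\theta_{m+1}/\mu)^{1/2}\phi_{L+1}$. Then $\|\beta_2^\circ\|\to0$ and $\mu\|\beta_2^\circ\|^2/\lambda\to\infty$. The residual at $\bb^\circ$ is $\varepsilon+\eta^2\theta_{m+1}^{1/2}(\zeta-\gamma\zeta')$. It has bounded variance and is independent of the $2L+1$ nonzero scores in the sieve. Therefore $R(\bb^\circ)-\inf R=O_P(1/(n\lambda))=o_P(1)$. Lemmas~\ref{lem:persist} and~\ref{lem:baire} give generic failure.

\emph{Suppose that (a) holds and (b) fails for some $\alpha$.} Let $d=\lceil\alpha n\lambda\rceil$, so that $d\to\infty$ and $d=o(n)$. Along a subsequence, $\theta_d/(d\lambda)\to\infty$. By (a), it follows that $d\le m$ for large $n$. Take $I=\{L+1,\dots,d\}$, $\mu=\eta^2\theta_d/d$, and
\[
W_1=0,\qquad W_2=\sum_{l\in I}(\mu/\theta_l)^{1/2}\zeta_lv_l,\qquad\beta_1'=0,
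\]
with independent standard Gaussian $\zeta_l$. Then $E\|W_2\|_\HH^2\le\eta^2$.

Let $\beta_2^\circ$ be the least squares coefficient of $\be$ on these $d-L$ scores. Then $R(\bb^\circ)-\inf R$ is distributed as $\sigma^2\chi^2_{2L}/(2n\lambda)$, so it is $o_P(1)$. Likewise, $\|\bX(0,\beta_2^\circ)\|_n^2$ is distributed as $\sigma^2\chi^2_{d-L}/n$. By \eqref{gram},
\[
\mu\|\beta_2^\circ\|^2=(\sigma^2\alpha+o_P(1))\lambda .
\]
Since $\mu/\lambda\to\infty$, we get $\|\beta_2^\circ\|=o_P(1)$. The two lemmas give generic failure whenever $\sigma^2>36/\alpha$. \qed

\subsection{Lower bounds on the number of passes}\label{sec:ladder}

One construction covers the two remaining cases.

\emph{Case 1} (Theorem~\ref{thm:main}). Here $s=0$, (a) holds and (c) fails. Along a subsequence, $T\lambda^{1/(2T)}\to0$, so that
\begin{equation}\label{few}
\lambda(CT)^{2T}\to0\qquad\text{for every constant }C .
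\end{equation}
In particular, $T\le\log n$ for large $n$.

\emph{Case 2} (Theorem~\ref{thm:source}). Here $T$ is fixed and $0<s<1/(4T-2)$.

\medskip
\emph{Step 1: construction.} Choose $B$ with $1/B\le\|\beta_1^0\|\le B-1$. Let $\eta<c/B$, with $c$ as in Lemma~\ref{lem:one}. For $k=1,\dots,T$, put
\[
x=\frac{\eta\lambda^s}{\sqrt T},\qquad\xi=\frac{\gamma x}{20B^2},\qquad a_k=\xi^{1-2k}\ge1,\qquad l_k=L+T+1-k .
\]
Let $(\zeta_k,\zeta_k')$ be independent Gaussian pairs with standard margins and correlation $\gamma$. Define
\begin{equation}\label{ladder}
W_1=\sum_{k=1}^T\Big(\frac\lambda{\theta_{l_k}}\Big)^{1/2}\zeta_kv_{l_k},\qquad
W_2=\sum_{k=1}^Ta_k\Big(\frac\lambda{\theta_{l_k}}\Big)^{1/2}\zeta_k'v_{l_k},\qquad
\beta_1'=x\sum_{k=1}^T\phi_{l_k}.
\end{equation}
The scores of $X_1$ and $X_2$ on $\phi_{l_k}$ are $\sqrt\lambda\,\zeta_k$ and $a_k\sqrt\lambda\,\zeta_k'$. The $k$th pair of scores will keep the null predictor in the model during pass $k$.

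\medskip
\emph{Step 2: this is an $\eta$-perturbation.} The model is elementary of order $L+T$. The covariance matrix of the $k$th pair of scores is at least $(1-\gamma)\lambda I\succeq\lambda I/2$. Hence $\|\Gamma^{-s}(\beta_1',0)\|\le\sqrt T\,x\,(\lambda/2)^{-s}\le2\eta$. Moreover,
\[
E\|W_1\|_\HH^2\le E\|W_2\|_\HH^2=\lambda\sum_{k=1}^T\frac{\xi^{2-4k}}{\theta_{l_k}} .
\]
In Case 2, this is $O(\lambda^{1-s(4T-2)})=o(1)$. In Case 1, we have $\xi^{2-4k}\le(CT)^{2k}$, and Assumption~\ref{as:tuning} gives $1/\theta_{l_k}\le(CT)^{2l_k}$. The expression is then at most $\lambda T(CT)^{2(L+T+1)}\le\lambda(C'T)^{2T}$, which tends to zero by \eqref{few}.

In both cases, $\lambda/\theta_{L+T}\le E\|W_1\|_\HH^2\to0$, while $\theta_{m+1}=O(\lambda)$. Thus $L+T\le m$ for large $n$, and $\bar\bb=\bb^*$.

\medskip
\emph{Step 3: the active weight stays bounded.} We have $\dim\mathcal V=2(L+T)+1$. In both cases,
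\begin{equation}\label{errors}
\frac{\omega_n}{\xi\sqrt\lambda}=O_P\Big(\frac T{\sqrt{n\lambda^{1+2s}}}\Big)=o_P(1).
\end{equation}
The error $\varepsilon$ belongs to $\mathcal V$ and is uncorrelated with the scores, so \eqref{gram} gives $\tau_2=O_P(\omega_n/\sqrt\lambda)=o_P(1)$. By \eqref{gram} and \eqref{base}, with probability tending to one, all $\bD\in\KK^{(m)2}$ satisfy
\[
|\langle\bar u_1,\Delta_1\rangle|\le\|\Delta_1^{(L)}\|+B\eta\|\Delta_1\|\le(C\sqrt\lambda+B\eta)N(\bD).
\]
Hence $\tau\le c$ with probability tending to one. Lemma~\ref{lem:one}, applied pass by pass, then gives $0<b_{1,t}\le2B$ for all $t$.

\medskip
\emph{Step 4: the null predictor survives.} We show by induction that $b_{2,k}\ge\xi^{2k}$ for $0\le k\le T$. This is true for $k=0$. Assume it for $k-1$, and put
\[
y=\langle\hat\beta_1^{[k]},\phi_{l_k}\rangle,\qquad z=a_k\langle\hat\beta_2^{[k]},\phi_{l_k}\rangle,\qquad
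w=\frac1{b_{1,k-1}b_{1,k}}\ge\frac1{4B^2}.
\]
Let $r=Y-\sum_j\langle\hat\beta_j^{[k]},X_j\rangle_\HH$, regarded as an element of $\mathcal V$ with the coefficients held fixed. The optimality conditions of pass $k$ in the direction $\phi_{l_k}$ give
\[
\lambda^{-1/2}\langle r,\zeta_k\rangle_n=wy,\qquad
\lambda^{-1/2}|\langle r,\zeta_k'\rangle_n|\le\frac1{a_kb_{2,k-1}}\le\xi .
\]
The corresponding population quantities are
\[
\lambda^{-1/2}E(r\zeta_k)=x-y-\gamma z,\qquad\lambda^{-1/2}E(r\zeta_k')=\gamma(x-y)-z .
\]
Comparison with $\bb=0$ shows that $\|r\|_n\le\|\bY\|_n=O_P(1)$. By \eqref{gram} and \eqref{errors}, the sample and population quantities therefore differ by at most $\xi/2$. This holds for all $k$ and all runs at once, with probability tending to one. On this event,
\[
|x-y-\gamma z-wy|\le\xi/2,\qquad|\gamma(x-y)-z|\le3\xi/2 .
\]
The first inequality gives $(1+w)(x-y)\ge wx-|z|-\xi/2$. Since $w/(1+w)\ge1/(5B^2)$, we get $x-y\ge x/(5B^2)-|z|-\xi/2$. The second inequality then gives
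\[
|z|\ge\gamma(x-y)-3\xi/2\ge4\xi-|z|-2\xi .
\]
Thus $|z|\ge\xi$, and $b_{2,k}\ge|z|/a_k\ge\xi^{2k}$. This completes the induction.

We have shown that $P(F_n)\to1$. Lemma~\ref{lem:baire} now completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:source}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Take $s=0$, and replace $\lambda$ by $\lambda_{n,k}$ in the $k$th terms of \eqref{ladder}. Now $T$, $\xi$ and the $a_k$ do not depend on $n$. Hence $E\|W_j\|_\HH^2\to0$, and $L+T\le m$ for large $n$. Also $\omega_n/\sqrt{\lambda_{n,k}}=o_P(1)$ for each $k$. Steps 3 and 4 therefore apply to pass $k$ with $\lambda=\lambda_{n,k}$. The proof of Lemma~\ref{lem:baire} is unchanged.
\end{proof}

\end{document}
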